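# Sharp Rates for Maximum Smoothed Likelihood in Multivariate Mixtures Without Overlap Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum smoothed likelihood estimator of a finite mixture of product densities on $\mathbb R^J$. The existing guarantee requires bounded likelihood ratios between components. It gives rates of nearly $n^{-1/5}$ for the component densities in $L_1$ and nearly $n^{-2/5}$ for the proportions. With light tails and no condition on these ratios, we prove that all parameters converge at rate $h^2+(nh)^{-1/2}$ up to logarithms, where $h$ is the bandwidth. For the densities this yields the minimax exponent $2/5$. For the proportions we prove a matching worst-case lower bound at every polynomial bandwidth, so undersmoothing alone cannot give the parametric rate. That rate is recovered in two ways. If the Rényi divergences between components are finite at some order above two, the undersmoothed estimator is asymptotically efficient. Without any overlap condition, a closed-form correction is root-$n$ asymptotically normal at $h\asymp n^{-1/5}$.

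**Keywords:** Finite mixture model; Lower bound; Rate of convergence; Semi-parametric efficiency; Smoothed likelihood

## 1 Introduction

A finite mixture describes a population made of unlabeled subpopulations (McLachlan and Peel, 2000). A wrong parametric form for the components distorts both the clusters and their estimated sizes, which motivates models with unspecified components (Chauveau et al., 2015).

We consider the model in which the coordinates of $X\in\mathbb R^J$ are independent given a latent label $Z\in\{1,\dots,K\}$. The density of $X$ is
$$
g=\sum_{k=1}^K\pi_k\psi_k,\qquad \psi_k(x)=\prod_{j=1}^J\psi_{kj}(x_j).\tag{1}
$$
Hall and Zhou (2003) studied its identifiability for $K=2$. Allman et al. (2009) proved identifiability for any $K$ when $\psi_{1j},\dots,\psi_{Kj}$ are linearly independent for three values of $j$.

One family of estimators discretizes or projects the data. Hettmansperger and Thomas (2000) estimate the proportions from dichotomized observations. Bonhomme et al. (2016) obtain root-$n$ estimators of the proportions, and univariate rates for the densities, by joint diagonalization. Gassiat et al. (2018) reach the efficiency bound for the proportions with histograms refined sufficiently slowly. They assume that the ratios $\psi_{kj}/\psi_{lj}$ are bounded. We call any restriction on these ratios an *overlap condition*.

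A second family is based on the likelihood. Following the EM-like method of Benaglia et al. (2009), Levine et al. (2011) introduced a smoothed likelihood built on the nonlinear operator of Eggermont and LaRiccia (1995), and a majorization-minimization (MM) algorithm to optimize it. Zhu and Hunter (2016) analyzed this algorithm, and Yu et al. (2019) derived rates in a related model with known proportions. The first rates for model (1) are due to Du Roy de Chaumaray, Levine and Marbac (2025), hereafter DLM. Their Theorems 2–4 bound the error on the proportions, and the *squared* $L_1$ error on the densities, by $O_P(n^{-r})$. Their bandwidth condition allows any $r<2/5$. On the real line (their Theorem 4) they assume bounded ratios, which excludes even Gaussian location mixtures. They leave optimality and asymptotic normality open.

In this paper we determine the worst-case rate of this estimator on the real line, up to logarithms.

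- Theorem 1 removes the overlap condition and bounds the $L_1$ error itself, rather than its square. With light tails the density rate improves from nearly $n^{-1/5}$ to nearly $n^{-2/5}$.
- Theorem 3 shows that the proportions attain this bound in the worst case, for every $h\asymp n^{-\gamma}$ with $0<\gamma<1$. Their best uniform exponent is thus exactly $2/5$.
- Theorem 2 gives an expansion of the proportions with an explicit bias, and efficiency, under a moment condition on the ratios.
- Theorem 4 gives a root-$n$ correction that needs neither overlap nor undersmoothing.

Compared with DLM, we add a moment condition on $X$ and we take the kernel to be Gaussian.

Section 2 specifies the model and Section 3 the estimator. Section 4 establishes the general rate, and Section 5 treats the proportions. Section 6 gives examples and Section 7 concludes. The proofs are in the appendices.

## 2 The mixture model

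We observe $n$ independent copies of $X$, with law $P$ and empirical measure $\mathbb P_n$. The true parameter is $(\pi,\psi)$. We write $g_j$ for the marginals of $g$, and set $f_k=\pi_k\psi_k$ and $w_k=f_k/g$. A subscript $-j$ omits coordinate $j$, so that $\psi_{k,-j}=\prod_{i\ne j}\psi_{ki}$. The maximum norm is $|x|$.

**Assumption 1.** There are constants $C_0,s>0$ such that:

1. $\pi_k\ge1/C_0$, and for $j=1,2,3$ there are functions $u_{lj}$ with $|u_{lj}|\le C_0$ and $\int u_{lj}\psi_{kj}=1_{k=l}$;
2. each $L_{kj}=\ln\psi_{kj}$ is twice continuously differentiable, with $|L_{kj}''|\le C_0$;
3. $E|X|^s\le C_0$.

Item 1 holds for some $C_0$ exactly when the proportions are positive and the first three coordinates satisfy the linear independence condition. Item 2 is the smoothness condition of DLM. The ratios between components are unrestricted, and the proportions need not be distinct.

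## 3 The smoothed likelihood estimator

### 3.1 Definition

Let $\mathcal K_h$ be the $N(0,h^2)$ density and let $W$ be a standard Gaussian vector of the relevant dimension. Define
$$
S\rho(x)=E\rho(x+hW),\qquad \mathcal N\rho=\exp(S\ln\rho).
$$
The operator $\mathcal N$ maps products to products, and $\mathcal N\rho\le S\rho$ by Jensen's inequality. For a candidate $(\hat\pi,\hat\psi)$, put
$$
\hat\phi_{kj}=\mathcal N\hat\psi_{kj},\quad \hat f_k=\hat\pi_k\prod_j\hat\phi_{kj},\quad \hat f=\sum_k\hat f_k,\quad \hat w_k=\hat f_k/\hat f .
$$
Its smoothed log-likelihood is $\mathbb P_n\ln\hat f$. At the true parameter, $\hat f$ becomes $f^\circ=\sum_k\pi_k\mathcal N\psi_k$.

Let $\mathcal P_h$ be the set of positive $C^2$ densities $\rho$ on $\mathbb R$ with $(\ln\rho)''\ge-h^{-2}$. We use two properties of the estimator.

- **(E1)** Each $\hat\psi_{kj}$ belongs to $\mathcal P_h$, and $\mathbb P_n\ln\hat f\ge\mathbb P_n\ln f^\circ$.
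- **(E2)** It is a fixed point of the MM algorithm: $\hat\pi_k\hat\psi_{kj}(u)=\mathbb P_n[\hat w_k\,\mathcal K_h(X_j-u)]$ for all $k,j,u$.

The unconstrained maximizer has both properties. Indeed, an MM step increases the criterion strictly unless it starts at a fixed point (Levine et al., 2011; Zhu and Hunter, 2016). Its output lies in the compact family of mixtures of kernels centered at the data, on which the criterion is continuous. These mixtures belong to $\mathcal P_h$ because $e^{x^2/2h^2}\rho(x)$ is log-convex. A component of weight zero can be given any density in $\mathcal P_h$.

For small $h$, the maximizer over the smoothness class of DLM satisfies (E1) whenever that class contains the truth.

**Assumption 2.** $h=c_0n^{-\gamma}$, with $c_0>0$ and $0<\gamma<1$.

Put $N=nh$ and
$$
\tau_n=\inf_{T\ge1}\Big\{\frac TN+P(|X|>T)\Big\},\qquad \varepsilon_n=(h^2+\sqrt{\tau_n})\ln n .
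$$
Constants $c,C$ depend only on $K,J,C_0,s,c_0,\gamma$, except in Section 5.2 and Appendix D, where the truth is fixed. The sample size is always large enough. "With high probability" (w.h.p.) means with probability tending to one, uniformly under Assumption 1.

We always have $\tau_n\le CN^{-s/(s+1)}$. If $X$ has an exponential moment, then $\tau_n=O(N^{-1}\ln n)$.

### 3.2 Regularity of the smoothed components

**Lemma 1.** If $\rho\in\mathcal P_h$, then $\mathcal N\rho\le1/h$ and $\sqrt{-\ln(h\mathcal N\rho)}$ is $h^{-1}$-Lipschitz. For fixed $A$ and $1\le T\le n$, the restrictions of these functions $\mathcal N\rho$ to $[-T,T]$ have a uniform $n^{-A}$-net of log-cardinality at most $C_A(T/h)\ln^2n$.

## 4 Convergence of the infinite-dimensional estimates

The first step passes from the mixture to its components. It uses the simultaneous diagonalization behind spectral methods (Anandkumar et al., 2014; Bonhomme et al., 2016).

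**Lemma 2.** Let $f=\sum_k\lambda_k\prod_j\rho_{kj}$, where the $\rho_{kj}$ are densities, $\lambda_k\ge0$ and $\sum_k\lambda_k\le1$. If $\eta=\|f-g\|_1\le c$, then after relabeling
$$
|\lambda_k-\pi_k|\le C\eta,\qquad |\rho_{kj}-\psi_{kj}|(x_j)\le C\int|f-g|\,dx_{-j}+C\eta\,g_j(x_j).
$$

The second step controls the bias. Smoothing removes mass of order $h^2$ from the true density, so a direct likelihood comparison gives only a bias of order $h$. We show instead that every competitor loses almost as much mass.

The argument rests on the concavity of $\mathcal N$ (Eggermont, 1999), and parallels the use of Bregman distances in convex regularization (Burger and Osher, 2004). Let $\sigma_k(x)$ have coordinates $L'_{kj}(x_j)$ clipped at $\pm C_1\sqrt{\ln n}$, where $C_1$ is a large constant. Set
$$
\mathcal T_k\rho(x)=E\big[\rho(x+hW)e^{-hW\cdot\sigma_k(x)}\big],\qquad G_k(\rho)=\int(\mathcal T_k\rho-\mathcal N\rho).
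$$

**Lemma 3.** Let $\rho$ be a product of $J$ elements of $\mathcal P_h$.

1. $\mathcal N\rho\le\mathcal T_k\rho$, and $G_k(\psi_k)\le Ch^4$.
2. There are $r_k$ and $\Phi_k$, independent of $\rho$, with $|r_k|\le Ch^2\ln n$ and $|\Phi_k(y)-y|\le Ch^2\sqrt{\ln n}$, such that $\int a\,\mathcal T_k\rho=\int(1+r_k)(a\circ\Phi_k)S\rho$ for every bounded $a$.
3. $\|\rho-\psi_k\|_1\le C\big(\|\mathcal N\rho-\psi_k\|_1+G_k(\rho)^{1/2}+h^2\big)$.

**Theorem 1.** Under Assumptions 1 and 2, w.h.p. every estimator satisfying (E1) can be relabeled so that
$$
\sum_k|\hat\pi_k-\pi_k|+\sum_{k,j}\|\hat\psi_{kj}-\psi_{kj}\|_1\le C\varepsilon_n .
$$

We keep this labeling from now on. For $\gamma=1/5$ and exponential tails, the bound is $O(n^{-2/5}\ln^{3/2}n)$. The exponent $2/5$ is the classical minimax exponent for twice differentiable densities, even with observed labels (see Tsybakov, 2009, Chapter 2). With only $s$ moments, the exponent is $\frac25\frac s{s+1}$, which exceeds $1/5$ as soon as $s>1$.

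## 5 Convergence of the finite-dimensional estimates

### 5.1 An approximate score equation

Call $a=(a_1,\dots,a_K)$ *additive* if $a_k(x)=\sum_ja_{kj}(x_j)$, and put $\mathcal Aa=\sum_kw_ka_k$. Let
$$
\lambda_k=\int\hat f_k,\qquad \Delta^2=\varepsilon_n^2+\sum_k\int(g+\hat f)(\hat w_k-w_k)^2 .
$$

**Proposition 1.** Suppose that Assumptions 1 and 2, (E1) and (E2) hold. Let $a$ be additive and deterministic, with $|a_{kj}|\le M$, $|a'_{kj}|\le M\sqrt{\ln n}$ and $|a''_{kj}|\le M\ln n$. Then w.h.p. $\Delta^2\le C\varepsilon_n$, and
$$
\int(\hat f-g)\mathcal Aa=(\mathbb P_n-P)\mathcal Aa+\sum_k\pi_k\int(S\mathcal N\psi_k-\psi_k)a_k+O(M\varepsilon_n\Delta),\tag{2}
$$
$$
\lambda_k-\hat\pi_k=\pi_k\Big(\int\mathcal N\psi_k-1\Big)+O(\varepsilon_n^2).\tag{3}
$$

### 5.2 Efficiency with unbounded likelihood ratios

**Assumption 3.** For some $p\ge2$, $\int\psi_{kj}^p\psi_{lj}^{1-p}<\infty$ for all $k,l,j$.

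We follow the likelihood equation approach of van der Vaart (1998, Chapter 25). The least favorable direction may be unbounded here, so we describe it precisely enough to truncate it.

**Lemma 4.** Under Assumptions 1 and 3, for each $l$ there is an additive $a^l$ with $a^l_{kj}=\beta_{kj}g_j/(\pi_k\psi_{kj})$ and $\beta_{kj}$ bounded and continuous, such that $\chi_l=\mathcal Aa^l\in L_2(P)$ satisfies
$$
E[\chi_l\mid Z=k,X_j]=1_{k=l}\quad\text{for all }k,j.\tag{4}
$$
The sums $a^l_k$ are unique. Each $\beta_{kj}$ is a function of $(L_{1j},\dots,L_{Kj})$ with bounded derivatives up to order two. The efficient influence function for $\pi_l$ is $\chi_l-\pi_l$.

Define
$$
\vartheta_{kj}=L_{kj}''+\tfrac12L_{kj}'^2,\qquad \vartheta_k=\sum_j\vartheta_{kj},\qquad b_l=\sum_k\pi_k\int\psi_k\vartheta_k\,(a^l_k-1_{k=l}).
$$

**Theorem 2.** For a fixed truth, under Assumptions 1–3, (E1) and (E2),
$$
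\hat\pi_l-\pi_l=(\mathbb P_n-P)\chi_l+h^2b_l+o(h^2)+O_P\big(\varepsilon_n^{2p/(p+1)}\big).
$$
In particular, $\sqrt n(\hat\pi-\pi)\to N(0,\operatorname{Var}\chi)$ in law, with $\chi=(\chi_l)_l$, and $\hat\pi$ is efficient, whenever
$$
\frac14<\gamma<1-\frac12\Big(1+\frac1p\Big)\Big(1+\frac1s\Big).
$$

If all moments of $X$ are finite, $s$ can be chosen to make this range nonempty for every $p>2$.

### 5.3 A matching lower bound

Theorem 2 might suggest that undersmoothing always removes the loss. Under Assumption 1 alone, it does not.

**Theorem 3.** Let $s>0$ and suppose that Assumption 2 holds. There are constants $J,C_0,A_0$ and a sequence of two-component mixtures, satisfying Assumption 1 and $\tau_n\le(\ln n)^{A_0}/(nh)$, with the following property. With probability tending to one, every estimator satisfying (E1) and (E2) obeys
$$
|\hat\pi_1-\pi_1|\ge(\ln n)^{-A_0}\big(h^2+(nh)^{-1/2}\big).
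$$

Along this sequence, Theorems 1 and 3 agree up to logarithms. Since $h^2+(nh)^{-1/2}\ge cn^{-2/5}$, no choice of $\gamma$ improves the exponent $2/5$.

For $\gamma>1/5$, the construction makes component 1 rare in a region $I$ of one coordinate, and component 2 essentially absent from a region $I'$ of another. The few observations in $I\times I'$ are evidence that component 1 is present in $I$. The estimator explains them instead by narrow spikes of component 2, and it removes component 1 from $I$.

### 5.4 A root-$n$ correction

The loss in Theorem 3 can be repaired without a second fit. For $j=1,2,3$, let
$$
\hat z_{lj}=\frac{\hat\pi_l\hat\phi_{lj}}{\sum_k\hat\pi_k\hat\phi_{kj}},\qquad \hat{\mathsf C}_j=\Big(\int\hat z_{lj}\hat\psi_{kj}\Big)_{l,k},\qquad (\hat v_{lj})_l=\hat{\mathsf C}_j^{-1}(\hat z_{lj})_l .
$$
Define $z_{lj}=\pi_l\psi_{lj}/g_j$, and obtain $\mathsf C_j$ and $v_{lj}$ in the same way from the truth. With $\operatorname{maj}(x,y,z)=xy+xz+yz-2xyz$, set
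$$
\tilde\pi_l=\mathbb P_n\operatorname{maj}\big(\hat v_{l1}(X_1),\hat v_{l2}(X_2),\hat v_{l3}(X_3)\big).
$$
This is a majority vote among three debiased classifiers. Related moment estimators appear in Hall and Zhou (2003) and Jaffe et al. (2015).

**Theorem 4.** Under Assumptions 1 and 2, (E1) and (E2), w.h.p.
$$
\tilde\pi_l-\pi_l=(\mathbb P_n-P)\operatorname{maj}(v_{l1},v_{l2},v_{l3})+O(\varepsilon_n^2),
$$
and $|v_{lj}|\le C$. If $\gamma=1/5$ and $s>5/3$, then $\tilde\pi$ is root-$n$ consistent uniformly under Assumption 1, and asymptotically normal at each fixed truth.

## 6 Examples

Consider Gaussian components with diagonal covariances, whose marginals are pairwise distinct in each of three coordinates. They violate the bounded ratio assumption of DLM, but Theorems 1 and 4 apply. If the variances within each coordinate have ratios below $2$, then Assumption 3 holds for some $p>2$. With common variances it holds for every $p$, and $\hat\pi$ is efficient for $1/4<\gamma<1/2$.

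For identifiable location mixtures of Student $t_3$ marginals, $p$ is arbitrary and $s<3$. Efficiency then holds for $1/4<\gamma<1/3$. The Laplace example of DLM is not covered, because its log-density is not differentiable.

## 7 Conclusion

Without overlap conditions, and with light tails, the smoothed likelihood estimator has worst-case rate $h^2+(nh)^{-1/2}$ up to logarithms. This is minimax for the densities at the usual bandwidth, but it is not minimax for the proportions. For those, the parametric rate is restored by undersmoothing under moderate overlap, or by the correction of Section 5.4.

Several questions remain. We have not optimized the logarithms or treated boundaries. For $\gamma>1/5$, the lower bound uses a truth that varies with $n$. We do not know whether Assumption 3 can be weakened, and we do not claim that $\tilde\pi$ is efficient. Finally, the MM algorithm is not guaranteed to reach a fixed point satisfying (E1).

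## Appendix A. Smoothing and stability

Write $\varepsilon=\varepsilon_n$. Let $\psi=e^L$ be a true marginal. Integrating $\psi(x+y)\ge\psi(x)e^{yL'(x)-C_0y^2/2}$ over $y$ gives the first bound below, and Taylor's formula gives the second:
$$
\psi\le Ce^{-cL'^2},\qquad|\ln(\mathcal N\psi/\psi)|\le Ch^2.\tag{5}
$$
Since $S\psi\ge\mathcal N\psi$ and $\int S\psi=1$, both $\|S\psi-\psi\|_1$ and $\|S\mathcal N\psi-\psi\|_1$ are $O(h^2)$. Hölder's inequality and the moment bound give $c_1>0$ such that
$$
\int g^{1-c_1}\le C,\qquad P(g(X)\le x)\le Cx^{c_1},\tag{6}
$$
and likewise for each $g_j$.

We also use Bernstein's inequality with a union bound. Suppose that a class of functions bounded by $C$ has a uniform $1/n$-net of log-cardinality at most $Cnr$, where $nr\ge\ln n$. Then w.h.p., for all $v$ in the class,
$$
|(\mathbb P_n-P)v|\le C\big(\sqrt{r\,Pv^2}+r\big).\tag{7}
$$

**Proof of Lemma 1.** The argument for (5) gives $\rho\le1/h$. So $F=-\ln(h\rho)$ is nonnegative, and $F''\le h^{-2}$. Minimizing its quadratic upper bound gives $F'^2\le2F/h^2$, so $\sqrt F$ is $h^{-1}$-Lipschitz. By Minkowski's inequality, so is $\sqrt{SF}$, and $SF=-\ln(h\mathcal N\rho)$.

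The Gaussian convolution $SF$ extends to an entire function with $|SF(x+iy)|\le e^{y^2/2h^2}SF(x)$. Cover $[-T,T]$ by intervals of length $h$, and consider one with center $x_0$.

If $SF(x_0)>C_A\ln n$, then $\mathcal N\rho\le n^{-A}$ on this interval. Otherwise $|SF|=O(\ln n)$ on the complex disc of center $x_0$ and radius $h$. By Cauchy's estimates, a Taylor polynomial in $(x-x_0)/h$ of degree $O(\ln n)$, with coefficients rounded to multiples of $n^{-A-3}$, approximates $SF$ within $n^{-A-2}$ on the interval. Each interval therefore contributes $O(\ln^2n)$ to the log-cardinality. ∎

**Proof of Lemma 2.** For $j\le3$, let $\mathsf M_j=(\int u_{lj}\rho_{kj})_{l,k}$. Its entries are bounded. Testing $f-g$ against products of two dual functions gives, for $i\ne j$,
$$
\mathsf M_i\operatorname{diag}(\lambda)\mathsf M_j^\top=\operatorname{diag}(\pi)+O(\eta).\tag{8}
$$
Taking determinants shows that $\lambda_k\ge c$ and that each $\mathsf M_j$ has a bounded inverse.

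Let $e_m$ be the $m$th basis vector. Testing against three dual functions gives
$$
\mathsf M_1\operatorname{diag}\big(\lambda_k\mathsf M_3(m,k)\big)_k\mathsf M_2^\top=\pi_me_me_m^\top+O(\eta).
$$
Multiply on the right by the inverse of (8) for $(i,j)=(1,2)$, and then by $\mathsf M_1$. This yields
$$
\mathsf M_1(l,k)\,\mathsf M_3(m,k)=1_{l=m}\mathsf M_1(l,k)+O(\eta).
$$
Every column of $\mathsf M_1$ has an entry of modulus at least $c$. Hence every column of $\mathsf M_3$ is within $O(\eta)$ of a basis vector, and by invertibility $\mathsf M_3$ is within $O(\eta)$ of a permutation matrix. The same holds for $\mathsf M_1$ and $\mathsf M_2$ by symmetry. By (8) the three permutations coincide. After relabeling, $\mathsf M_j=\mathrm{Id}+O(\eta)$ and $\lambda=\pi+O(\eta)$.

For any $j$, choose $i\le3$ with $i\ne j$. Then
$$
\int(f-g)u_{li}(x_i)\,dx_{-j}=\sum_k\mathsf M_i(l,k)\lambda_k(\rho_{kj}-\psi_{kj})+O(\eta g_j).
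$$
Inverting $\mathsf M_i\operatorname{diag}(\lambda)$ concludes the proof. ∎

**Proof of Lemma 3.** We drop the index $k$ and put $L=\ln\psi_k$. Let $Y_\rho(x)=\rho(x+hW)e^{-hW\cdot\sigma(x)}$. Since $E\ln Y_\rho=\ln\mathcal N\rho$, Jensen's inequality gives $\mathcal N\rho\le\mathcal T\rho$.

Where no coordinate is clipped, $\mathcal T\psi/\mathcal N\psi=Ee^{\xi}$ with $E\xi=0$ and $|\xi|\le Ch^2(1+|W|^2)$. This ratio is therefore $1+O(h^4)$. Elsewhere, Taylor's formula and (5) give
$$
\mathcal T\psi\le C\psi e^{Ch^2|\nabla L|^2}\le C\psi^{1-c_1}e^{-cC_1^2\ln n}.
$$
By (6), this has integral $O(n^{-4})$ when $C_1$ is large. Item 1 follows.

Completing the square gives $\mathcal T\rho(x)=e^{h^2\|\sigma(x)\|_2^2/2}S\rho(x-h^2\sigma(x))$. The map $x\mapsto x-h^2\sigma(x)$ is a bi-Lipschitz bijection with Jacobian $1+O(h^2)$. Changing variables, with $\Phi$ its inverse, proves item 2 for every integrable $\rho$.

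Finally, $E\sqrt{Y_\rho}\ge\sqrt{\mathcal N\rho}$, so $E(\sqrt{Y_\rho}-\sqrt{\mathcal N\rho})^2\le\mathcal T\rho-\mathcal N\rho$. By Cauchy–Schwarz, $\int E|Y_\rho-\mathcal N\rho|\le CG(\rho)^{1/2}$. Apply this to both $\rho$ and $\psi$, and note that item 2 gives
$$
\tfrac12\|\rho-\psi\|_1\le\int\mathcal T|\rho-\psi|=\int E|Y_\rho-Y_\psi|.
$$
The triangle inequality and (5) prove item 3. ∎

## Appendix B. Proof of Theorem 1

Let $T$ attain the infimum defining $\tau_n$, so that $T\le n$. Put $Q=[-T,T]^J$. Write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ and $H=H(\hat f,g)$.

*Step 1: likelihood inequality.* We use the square-root likelihood ratio, as in Wong and Shen (1995). Lemma 1 provides a deterministic family of log-cardinality at most $Cn\varepsilon^2$ such that every candidate $\hat f$ satisfies $\hat f\le\bar f\le\hat f+n^{-J-2}$ on $Q$ for some member $\bar f$. By Markov's inequality and a union bound, w.h.p. all members satisfy
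$$
\tfrac12\mathbb P_n\big[1_Q\ln(\bar f/f^\circ)\big]\le\int_Qg\big(\sqrt{\bar f/f^\circ}-1\big)+C\varepsilon^2 .
$$
By (5), replacing $\bar f$ by $\hat f$ on the right costs $O(1/n)$. Extending the integral to $\mathbb R^J$ costs at most $\tau_n$.

W.h.p. we have $\mathbb P_n(Q^c)\le\tau_n\ln n$, and by (6) $g\ge n^{-C}$ at all observations. Since $\hat f\le h^{-J}$, it follows that $\mathbb P_n[1_{Q^c}\ln(\hat f/f^\circ)]\le C\varepsilon^2$. Thus (E1) implies
$$
\int g\big(\sqrt{\hat f/f^\circ}-1\big)\ge-C\varepsilon^2 .
$$
As $g=f^\circ(1+O(h^2))$, twice the left side is at most
$$
\int\hat f-\int f^\circ-H^2(\hat f,f^\circ)+Ch^2H(\hat f,f^\circ).
$$
Together with $H(f^\circ,g)\le Ch^2$, this gives
$$
\tfrac14H^2+\int f^\circ-\int\hat f\le C\varepsilon^2.\tag{9}
$$

*Step 2: comparison of masses.* Since $\int\hat f\le1\le\int f^\circ+Ch^2$, (9) shows that $H\le C(\varepsilon+h)\to0$. Apply Lemma 2 with $\rho_{kj}=\hat\phi_{kj}/\int\hat\phi_{kj}$, noting that $\|\hat f-g\|_1\le2H$.

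The terms $\hat\pi_k-\lambda_k$ are nonnegative and sum to $1-\int\hat f\le2H$. Hence the quantities
$$
|\hat\pi_k-\pi_k|,\qquad1-\int\hat\phi_{kj},\qquad\|\hat\phi_{kj}-\psi_{kj}\|_1
$$
are all $O(H)$. Because $S\hat\psi_k\ge\mathcal N\hat\psi_k$, we also get $\|S\hat\psi_k-S\psi_k\|_1\le C(H+h^2)$.

Lemma 3 gives $\int\mathcal N\rho=1+\int r_kS\rho-G_k(\rho)$. Therefore
$$
\int f^\circ-\int\hat f\ge\sum_k\hat\pi_kG_k(\hat\psi_k)-Ch^2(H+h^2)\ln n .
$$
Substituting in (9), we obtain
$$
H^2+\sum_kG_k(\hat\psi_k)\le C\varepsilon^2.\tag{10}
$$
Item 3 of Lemma 3 completes the proof. ∎

We record some consequences. Let $\hat g_j$ be the marginals of $\hat f$, and let $\delta_{kj}=\rho_{kj}-\psi_{kj}$. By Cauchy–Schwarz,
$$
\Big(\int|\hat f-g|\,dx_{-j}\Big)^2\le2(g_j+\hat g_j)\int(\sqrt{\hat f}-\sqrt g)^2dx_{-j},
$$
so Lemma 2 gives
$$
\int\frac{\delta_{kj}^2}{g_j+\hat g_j}\le C\varepsilon^2.\tag{11}
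$$
Marginalization contracts $H$. Hence, for every set $E$,
$$
\int_E\hat g_j\le2\int_Eg_j+C\varepsilon^2,\qquad\int_E|\delta_{kj}|\le C\varepsilon\Big(\int_Eg_j+\varepsilon^2\Big)^{1/2}.\tag{12}
$$
Finally, expanding the product gives
$$
\Big\|\hat f_k-f_k-(\lambda_k-\pi_k)\psi_k-\pi_k\sum_j\delta_{kj}\psi_{k,-j}\Big\|_1\le C\varepsilon^2.\tag{13}
$$

## Appendix C. The score equation and the correction

**Proof of Proposition 1.** Direct algebra gives
$$
(g+\hat f)|\hat w_k-w_k|\le2|\hat f_k-f_k|+2|\hat f-g|,\tag{14}
$$
so $\Delta^2\le C\varepsilon$.

Put $\hat v=\sum_k\hat w_kSa_k$ and $\Gamma_k(\rho)=\int(\mathcal N\rho\,Sa_k-\rho a_k)$. Integrating (E2) against $a_{kj}$ and summing gives $\mathbb P_n\hat v=\sum_k\hat\pi_k\int\hat\psi_ka_k$. Hence
$$
\int(\hat f-g)\hat v=(\mathbb P_n-P)\hat v+\sum_k\hat\pi_k\Gamma_k(\hat\psi_k).
$$

By Lemma 3, $\Gamma_k(\rho)=\int\rho\varphi_k+O(MG_k(\rho))$, where
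$$
\varphi_k=S\big[(1+r_k)(Sa_k)\circ\Phi_k\big]-a_k .
$$
The derivative bounds on $a$ give $|\varphi_k|\le CMh^2\ln n$. Theorem 1 and (10) then yield
$$
\hat\pi_k\Gamma_k(\hat\psi_k)=\pi_k\Gamma_k(\psi_k)+O(M\varepsilon^2).
$$
Taking $a_k=1$ proves (3). Since $S$ is self-adjoint, $\Gamma_k(\psi_k)$ is the integral appearing in (2).

It remains to replace $\hat v$ by $\mathcal Aa$. As $|Sa_k-a_k|\le CM\varepsilon$, their difference has norm $O(M\Delta)$ in $L_2(g+\hat f)$. By Cauchy–Schwarz and (10), $\int(\hat f-g)(\hat v-\mathcal Aa)=O(M\varepsilon\Delta)$.

For the empirical term, note that at each observation some $\hat w_k$ is at least $1/K$. For this $k$, (E2) gives $\hat\pi_k\ge(Kn)^{-1}$ and, at that observation, $\hat\pi_k\hat\phi_{kj}\ge(Kn)^{-1}$ for all $j$. Thus $\hat f\ge n^{-J-2}$ at all observations.

Let $\bar v$ be obtained from $1_Q(\hat v-\mathcal Aa)$ by replacing $\hat w_k$ with $\hat f_k/\max(\hat f,n^{-J-2})$. It differs from $\hat v-\mathcal Aa$ only on $Q^c\cup\{\hat f<n^{-J-2}\}$. This set has $\mathbb P_n$-measure $O(\varepsilon^2)$. It also has $P$-measure $O(\varepsilon^2)$, because $g\le2\hat f+2(\sqrt{\hat f}-\sqrt g)^2$.

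The function $\bar v/M$ depends on the $\hat\pi_k$, and on the restrictions of the $\hat\phi_{kj}$ to $[-T,T]$, with a Lipschitz constant polynomial in $n$. By Lemma 1, (7) applies with $r=\varepsilon^2$, and gives $(\mathbb P_n-P)\bar v=O(M\varepsilon\Delta)$. ∎

**Proof of Theorem 4.** For any vector $y$,
$$
\int\Big(\sum_ky_k\psi_{kj}\Big)^2\Big/g_j\ge\Big\|\sum_ky_k\psi_{kj}\Big\|_1^2\ge|y|^2/C_0^2 .
$$
So $\mathsf C_j$, which is $\operatorname{diag}(\pi)$ times this Gram matrix, has a bounded inverse.

We have $\hat\pi_k\hat\phi_{kj}=(1+O(\varepsilon))\lambda_k\rho_{kj}$. Thus (11) and the univariate version of (14) give $P(\hat z_{lj}-z_{lj})^2\le C\varepsilon^2$. It follows that $\hat{\mathsf C}_j=\mathsf C_j+O(\varepsilon)$, that $|\hat v_{lj}|\le C$, and that $P(\hat v_{lj}-v_{lj})^2\le C\varepsilon^2$.

By construction $\int\hat v_{lj}\hat\psi_{kj}=1_{k=l}$, so $\int\hat v_{lj}\psi_{kj}=1_{k=l}+O(\varepsilon)$. The polynomial $\operatorname{maj}$ is multi-affine. It equals $0$ at $(0,0,0)$ and $1$ at $(1,1,1)$, and its gradient vanishes at both points. Conditional independence therefore gives
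$$
P\operatorname{maj}(\hat v_{l1},\hat v_{l2},\hat v_{l3})=\pi_l+O(\varepsilon^2),\qquad P\operatorname{maj}(v_{l1},v_{l2},v_{l3})=\pi_l .
$$

To bound $\mathbb P_n-P$ on the difference of the two integrands, restrict to $Q$ and replace each denominator of $\hat z_{lj}$ by its maximum with $n^{-J-2}$. As in the previous proof, this costs $O(\varepsilon^2)$. Adding a net for the bounded matrices $\hat{\mathsf C}_j^{-1}$, (7) gives the bound $O(\varepsilon^2)$. Finally, $\varepsilon^2=o(n^{-1/2})$ when $\gamma=1/5$ and $s>5/3$. ∎

## Appendix D. Efficiency

**Proof of Lemma 4.** Work in the Banach space of bounded continuous families $\beta=(\beta_{kj})$. Define
$$
\chi_\beta=\sum_{k,j}\frac{\beta_{kj}g_j\psi_{k,-j}}g,\qquad(\mathcal I\beta)_{kj}(x_j)=\int\chi_\beta\,\psi_{k,-j}\,dx_{-j}.
$$
Then (4) reads $\mathcal I\beta=e$, with $e_{kj}=1_{k=l}$.

*Fredholm property.* Fix $j$. For $z$ in the simplex, put $\bar\psi_z=\sum_mz_m\psi_{m,-j}$. Then $g=g_j\bar\psi_z$ at $z=(z_{mj}(x_j))_m$. Moreover,
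$$
\frac{\prod_{i\ne j}g_i^2}{\bar\psi_z}\le K\sum_m\prod_{i\ne j}\frac{g_i^2}{\psi_{mi}},\tag{15}
$$
and the right side is integrable by Assumption 3. At $z=(z_{mj}(x_j))_m$,
$$
(\mathcal I\beta)_{kj}(x_j)=\sum_m\mathsf B_{km}(z)\beta_{mj}(x_j)+(\mathcal R\beta)_{kj}(z),
$$
where
$$
\mathsf B_{km}(z)=\int\frac{\psi_{k,-j}\psi_{m,-j}}{\bar\psi_z},\qquad(\mathcal R\beta)_{kj}(z)=\sum_m\sum_{i\ne j}\frac{z_m}{\pi_m}\int\frac{\beta_{mi}g_i\psi_{m,-\{i,j\}}\psi_{k,-j}}{\bar\psi_z}.
$$
By (15), these kernels depend continuously on $z$ in $L_1$. The matrix $\mathsf B(z)$ is positive definite by linear independence, so $\mathsf B$ and $\mathsf B^{-1}$ are bounded on the simplex. The operator $\mathcal R$ is compact by the Arzelà–Ascoli theorem. Hence $\mathcal I$ is an invertible operator plus a compact one.

Boundedness of $\mathsf B$ also gives, for any function $\delta$ of $x_j$,
$$
\int\frac{(\delta\,\psi_{k,-j})^2}g\le C\int\frac{\delta^2}{g_j}.\tag{16}
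$$
In particular, $\chi_\beta\in L_2(P)$.

*Kernel.* Let $\langle\beta,\beta'\rangle=\sum_{k,j}\int\beta_{kj}\beta'_{kj}g_j$, so that $\langle\beta,\mathcal I\beta'\rangle=P\chi_\beta\chi_{\beta'}$. Suppose that $\chi_\beta=0$. Choose distinct $i,i'\in\{1,2,3\}\setminus\{j\}$, and integrate $g\chi_\beta u_{ki}u_{ki'}$ over $x_{-j}$. All components other than $k$ vanish, leaving $\beta_{kj}g_j=c_{kj}\psi_{kj}$ for a constant $c_{kj}$. Linear independence of the $\psi_k$ then gives $\sum_jc_{kj}=0$. This proves the uniqueness claim.

*Existence.* Put $(\mathcal J\beta)_{kj}=1_{j\ge2}\int\beta_{kj}g_j$. If $(\mathcal I+\mathcal J)\beta=0$, pairing with $\beta$ shows that $\chi_\beta=0$ and that $c_{kj}=0$ for $j\ge2$. Hence $\beta=0$. By the Fredholm alternative, $(\mathcal I+\mathcal J)\beta=e$ has a solution.

For $j\ge2$, pair this equation with the family whose only nonzero entries are $\psi_{kj}/g_j$ at $(k,j)$ and $-\psi_{k1}/g_1$ at $(k,1)$. This gives $(\mathcal J\beta)_{kj}=0$. So $\mathcal I\beta=e$.

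*Smoothness.* We have $\beta_{\cdot j}=\mathsf B(z)^{-1}(e-\mathcal R\beta(z))_{\cdot j}$, where $z_m\propto\pi_me^{L_{mj}}$. The first two derivatives of $z_m$ and $1/\bar\psi_z$ with respect to the $L_{mj}$ are bounded by constant multiples of these functions. By (15), we may differentiate under the integrals, and the derivatives are bounded.

*Efficiency.* For bounded additive $a$, the submodel with $f_k$ proportional to $f_ke^{\theta a_k}$ has score $\mathcal Aa-P\mathcal Aa$. Along it, $\pi_l$ has derivative $\pi_l(\int\psi_la_l-P\mathcal Aa)$. By (4), this is the covariance of the score with $\chi_l$, and $P\chi_l=\pi_l$. These scores are dense in the tangent space. Truncating $a^l$ and using (16) shows that $\chi_l-\pi_l$ lies in their closure. It is therefore the efficient influence function. ∎

**Proof of Theorem 2.**

*Step 1: $\Delta\le C\varepsilon$.* Let $E_j=\{\hat g_j\le4g_j\}$. Outside $E_j$ we have $g_j+\hat g_j\le5(\sqrt{\hat g_j}-\sqrt{g_j})^2$, so $\int_{E_j^c}|\delta_{kj}|\le C\varepsilon^2$. Set
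$$
D_k=(\lambda_k-\pi_k)\psi_k+\pi_k\sum_j1_{E_j}\delta_{kj}\psi_{k,-j},\qquad D_k'=\hat f_k-f_k-D_k .
$$
By (11), (13) and (16),
$$
\int D_k^2/g\le C\varepsilon^2,\qquad\|D'_k\|_1\le C\varepsilon^2.\tag{17}
$$
Since $(\hat f_k-f_k)^2\le4D_k^2+2(g+\hat f)|D_k'|$, (14) gives $\Delta\le C\varepsilon$.

*Step 2: truncation.* Let $R_j=\sum_kg_j/\psi_{kj}$, so that $PR_j^{p-1}<\infty$. Put $M=\varepsilon^{-2/(p+1)}$. Take a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$
a_{kj}=a^l_{kj}\,\zeta(R_j/M)\,\zeta(n^{-1/c_1}/g_j).
$$
On the support of $a_{kj}$, all $\psi_{mj}$ exceed $n^{-C}$, so $L_{mj}'^2\le C\ln n$ by (5). The functions $\beta_{kj}$, $\ln g_j$ and $\ln R_j$ have bounded first and second derivatives with respect to the $L_{mj}$. Thus Proposition 1 applies with bound $CM$. By (16), (6) and Markov's inequality,
$$
P(\mathcal Aa-\chi_l)^2\le C(M^{1-p}+n^{-1})\le CM^{1-p}.\tag{18}
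$$

*Step 3: linear terms.* By (4) and $\int\delta_{lj}=0$, we have $\sum_k\int D_k\chi_l=\lambda_l-\pi_l+O(\varepsilon^2)$. Hence (17) and (18) give
$$
\int(\hat f-g)\mathcal Aa=\lambda_l-\pi_l+O\big(M\varepsilon^2+\varepsilon M^{(1-p)/2}\big).
$$
Both error terms equal $\varepsilon^{2p/(p+1)}$. By (18) and Chebyshev's inequality, $(\mathbb P_n-P)(\mathcal Aa-\chi_l)$ is at most of this order in probability.

*Step 4: bias.* For a true marginal $\psi=e^L$,
$$
\frac{S\mathcal N\psi(x)}{\psi(x)}=E\exp\big(hWL'(x)+h^2\xi_h\big),
$$
where $|\xi_h|\le C(1+W^2)$ and $\xi_h\to\frac12(1+W^2)L''(x)$. So $h^{-2}(S\mathcal N\psi-\psi)\to\psi(L''+L'^2/2)$ pointwise. Where $h|L'|\le1$, and in particular on the support of $a_{kj}$, its modulus is at most $C\psi(1+L'^2)$.

We have $\psi_{kj}|a_{kj}|\le Cg_j$. By (5),
$$
g_j(1+L_{kj}'^2)\le Cg_j(1+\ln R_j+|\ln g_j|),
$$
which is integrable. Dominated convergence gives
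$$
h^{-2}\int(S\mathcal N\psi_{kj}-\psi_{kj})a_{kj}\to\int\psi_{kj}\vartheta_{kj}a^l_{kj}.
$$
Also, since $\int\psi_{kj}''=0$,
$$
h^{-2}\Big(\int\mathcal N\psi_{kj}-1\Big)\to\tfrac12\int\psi_{kj}L_{kj}''=\int\psi_{kj}\vartheta_{kj}.
$$
By the product structure, the sum in (2) is $h^2\sum_k\pi_k\int\psi_k\vartheta_ka^l_k+o(h^2)$. The main term of (3) is $h^2\pi_l\int\psi_l\vartheta_l+o(h^2)$.

Combining (2), (3) and Step 3 proves the expansion. In the stated range of $\gamma$, both $h^2$ and $\varepsilon^{2p/(p+1)}$ are $o(n^{-1/2})$. ∎

## Appendix E. Proof of Theorem 3

### E.1 An auxiliary model

Let $q(x)=e^{-x}/(1+e^{-x})^2$ be the logistic density. On $\mathbb R^d$, put
$$
q_1(y)=\prod_iq(y_i-1),\qquad q_2(y)=\prod_iq(y_i+1),
$$
and let $\varrho=\int\sqrt{q(x-1)q(x+1)}\,dx<1$.

Take $\pi_1/\pi_2=e^\theta$. Given $Z=k$, let $Y$ have density $q_k$, and let $B\in\{0,1\}$ be independent of $Y$. Suppose that $B=0$ when $Z=1$, and that $P(B=1\mid Z=2)=m\in[0,1/2]$. When $m=0$, we omit $B$.

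**Lemma 5.** For $d$ large and $|\theta|\le d^{4/5}$, there are additive functions $a_1(y)$ and $a_2(y,b)$ such that
$$
E[\mathcal Aa\mid Z=k,Y_i]=1_{k=1},\qquad E[\mathcal Aa\mid Z=2,B]=0 .
$$
The functions $a_k-1_{k=1}$, and their first two derivatives in each $y_i$, are bounded by $\varrho^{d/2}$.

*Proof.* Let
$$
\Pi_1v=\sum_iE[v\mid Z=1,Y_i]-(d-1)E[v\mid Z=1],
$$
and define $\Pi_2$ likewise, with $B$ as an additional coordinate. It suffices to solve $\Pi_k\mathcal Aa=1_{k=1}$, that is,
$$
a_k=1_{k=1}+\Pi_k\big[w_{3-k}(a_k-a_{3-k})\big].
$$
Since $w_{3-k}\le\sqrt{w_{3-k}/w_k}$, the mean of $w_{3-k}$ given $Z=k$ and any one coordinate is at most $Ce^{|\theta|/2}\varrho^d$. The first two derivatives of $w_{3-k}$ in $y_i$ are bounded by $Cw_{3-k}$.

Use the supremum norm of the functions and of these derivatives. In this norm, the linear map on the right has norm at most $Cde^{|\theta|/2}\varrho^d\le\varrho^{d/2}/2$. A Neumann series gives the solution. ∎

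### E.2 The case $\gamma\le1/5$

Take $X=Y$ and $m=0$. The ratios are bounded and the tails are exponential, so Theorem 2 gives $\hat\pi_1-\pi_1=h^2b_1+o_P(h^2)$. It suffices to find $d$ and $\theta$ with $b_1\ne0$.

By uniqueness, the direction $a^1$ of Lemma 4 is the one in Lemma 5. By (4),
$$
b_1=\sum_k\pi_k\int\psi_k\vartheta_k(a_k-\chi_1)=\int gw_1w_2(a_1-a_2)(\vartheta_1-\vartheta_2).
$$
Put $\Lambda=\ln(q_1/q_2)$ and $\varsigma(x)=1/(2\cosh(x/2))$. Then
$$
gw_1w_2=\sqrt{\pi_1\pi_2q_1q_2}\;\varsigma(\Lambda+\theta),\qquad\sqrt{q_1q_2}\,(\vartheta_1-\vartheta_2)=\operatorname{div}(\sqrt{q_1q_2}\,\nabla\Lambda).
$$
Since $|\vartheta_k|\le Cd$ and $a_1-a_2=1+O(\varrho^{d/2})$, integration by parts gives
$$
\frac{b_1}{\sqrt{\pi_1\pi_2}\,\varrho^d}=-F'(\theta)+O(d\varrho^{d/2}),\qquad F(\theta)=\tilde E\big[\|\nabla\Lambda\|_2^2\,\varsigma(\Lambda+\theta)\big].
$$
Here $\tilde E$ refers to the density $\varrho^{-d}\sqrt{q_1q_2}$, and the constants do not depend on $d$.

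Under this density, $\Lambda$ is a sum of $d$ independent, bounded, symmetric variables. With probability at least $1/2$, we have $|\Lambda|\le C\sqrt d$ and $\|\nabla\Lambda\|_2\ge1$. Hence $F(0)\ge e^{-C\sqrt d}$. Hoeffding's inequality gives $F(d^{4/5})\le Cde^{-cd^{3/5}}$.

By the mean value theorem, some $\theta\in(0,d^{4/5})$ satisfies $|F'(\theta)|\ge e^{-C\sqrt d}$. For large $d$ this dominates $d\varrho^{d/2}$, so $b_1\ne0$.

### E.3 The case $\gamma>1/5$

Fix a large $d$ and take $\pi_1=1/3$. For a large constant $A$, put
$$
t=3\ln n,\quad m=t^{-s-2},\quad\omega=(\ln n)^A,\quad\mu=\frac1{\omega\sqrt N},\quad\nu=\frac{\omega^2}{\sqrt N}.
$$
Let $X=(Y,U,V)$, with $Y$ as above and
$$
\psi_{1U}(u)=(1-\mu)q(u)+\mu q(u-4t),\qquad\psi_{2U}(u)=(1-m)q(u)+mq(u-4t),
$$
$$
\psi_{1V}(v)=(1-\nu)q(v)+\nu\omega^{-2}q(\omega^{-2}v-4t),\qquad\psi_{2V}=q .
$$
Since $|q'|\le q$ and $|q''|\le2q$, the log-densities have uniformly bounded first and second derivatives. Also $mt^s$ and $\nu(\omega^2t)^s$ tend to zero. So Assumption 1 holds with a fixed $C_0$.

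We write $\lesssim$ for an inequality up to a power of $\ln n$ that does not depend on $A$. Let
$$
I_0=[-t,t],\qquad I=[3t,5t],\qquad I'=[3\omega^2t,5\omega^2t].
$$
An observation satisfies $Y_i\in I_0$, $U\in I_0\cup I$ and $V\in I_0\cup I'$ except with probability $O(n^{-3})$. We may assume that all observations do. It follows that $\tau_n\lesssim\omega^2/N$ and $\varepsilon\lesssim\omega N^{-1/2}$. Thus $\varepsilon=o(\nu)$ when $A$ is large.

On $I$ we have $\psi_{1U}\lesssim\mu\psi_{2U}$. On $I_0$ we have $\psi_{1j}\asymp\psi_{2j}$ for $j\ne U$. Below, $1_I$ means $1_I(U)$.

*Step 1: consequences of (E2).* Let $\kappa$ be positive and integrable. Multiply (E2), with $k=2$, by $\kappa/(\hat\pi_2\hat\psi_{2j})$ and integrate. Since $S(\kappa/\hat\psi_{2j})\ge\mathcal N\kappa/\hat\phi_{2j}$, we get
$$
\mathbb P_n\big[\mathcal N\kappa(X_j)\,\hat\phi_{2,-j}/\hat f\big]\le\int\kappa.\tag{19}
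$$
If $\kappa$ is a translate of $\mathcal K_h$, then $\mathcal N\kappa=e^{-1/2}\kappa$. Hence every interval $E$ of length at most $h$ satisfies
$$
\mathbb P_n\big[1_E(X_j)\,\hat\phi_{2,-j}/\hat f\big]\le Ch.\tag{20}
$$

Next take $j=U$ and $\kappa=\hat\pi_1\hat\psi_{1U}\zeta$, where now $\zeta=1$ on $(2t,\infty)$ and $\zeta=n^{-2}$ elsewhere. On $I$ we have $\mathcal N\zeta\ge1-n^{-2}$. By (E2), $\int\kappa\le\mathbb P_n[1_I\hat w_1]+2n^{-2}$. So (19) gives
$$
\mathbb P_n[1_I\xi]\ge-4n^{-2},\qquad\xi=\hat w_1-\frac{\hat\pi_1\hat\phi_{1U}\hat\phi_{2,-U}}{\hat f}\le\hat w_1.\tag{21}
$$

Define
$$
\alpha=\frac{\hat\pi_1\hat\phi_{1U}}{\max(\hat\pi_1\hat\phi_{1U}+\hat\pi_2\hat\phi_{2U},\,n^{-2})},\qquad\hat R=\frac{\hat\phi_{1,-U}}{\hat\phi_{2,-U}},\qquad\bar\alpha=P[1_I\alpha].
$$
At the observations, the maximum equals its first argument (see Appendix C), and
$$
\xi=\frac{\alpha(\hat R-1)}{1+\alpha(\hat R-1)}.
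$$
From now on we use this formula to define $\xi$ everywhere.

*Step 2: exceptional sets.* Partition $I_0$ and $I$ into bins of equal length, between $h/(2\ln n)$ and $h/\ln n$. By Lemma 1, on each bin
$$
\sup\hat\phi_{kj}\le(1+o(1))\inf\hat\phi_{kj}+n^{-9}.
$$
The true densities vary by a factor $1+o(1)$ on a bin. They exceed $n^{-4}$ on $I_0$, and so does $\psi_{2U}$ on $I$.

For $j\ne U$, let $\mathcal B_j$ be the union of the bins of $I_0$ on which some ratio $\hat\phi_{kj}/\psi_{kj}$ leaves $[1/4,4]$. On such a bin, $|\delta_{kj}|\ge cg_j$ throughout for that $k$. By (12),
$$
\int_{\mathcal B_j}(g_j+\hat\phi_{1j})\le C\varepsilon^2.\tag{22}
$$

Let $\mathcal B_U$ be the union of the bins of $I$ on which $\hat\phi_{1U}>\omega^{-3}\hat\phi_{2U}$ somewhere. Throughout such a bin,
$$
\psi_{2U}\le4|\hat\phi_{2U}-\psi_{2U}|+4\omega^3\hat\phi_{1U}.
$$
Since $\int_I\hat\phi_{1U}\le\mu+C\varepsilon$, we obtain
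$$
\int_{\mathcal B_U}\psi_{2U}\le C\omega^3\varepsilon,\qquad\int_{\mathcal B_U}\psi_{1U}\lesssim\mu\omega^3\varepsilon.\tag{23}
$$

Call coordinate $j$ *exceptional* if $X_j\in\mathcal B_j$. Also call $V$ exceptional if $V\in I'$.

The functions to which we now apply (7) depend on the estimator only through unions of bins, the $\hat\pi_k$, and the restrictions of the $\hat\phi_{kj}$ to $[-5t,5t]$. Their denominators are at least $n^{-C}$. By Lemma 1, (7) holds for them with $r\lesssim1/N$.

*Step 3: the estimator removes component 1 from $I$.* We split the observations with $U\in I$ into four groups and bound the contribution of each to (21).

**(a) No coordinate other than possibly $U$ is exceptional.** Let $\mathcal G$ be the corresponding set of values of $(Y,V)$. On $\mathcal G$ we have $c\le\hat R\le C$, so
$$
|\xi|\le C\alpha,\qquad\xi\le\alpha(\hat R-1)-c\alpha^2(\hat R-1)^2 .
$$
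Given $U=u\in I$, the density of $(Y,V)$ is within $O(\varepsilon)$ of $\hat\phi_{2,-U}$ in $L_1$. By Theorem 1 and (22), uniformly in $u\in I$,
$$
E[1_{\mathcal G}(\hat R-1)\mid U=u]=\int_{\mathcal G}(\psi_{1,-U}-\psi_{2,-U})+O(\varepsilon)=-\nu+O(\varepsilon).
$$
In the same way, $E[1_{\mathcal G}|\hat R-1|\mid U=u]=\|q_1-q_2\|_1+o(1)\ge c$. Hence
$$
P[1_I1_{\mathcal G}\xi]\le-\tfrac12\nu\bar\alpha-cP[1_I\alpha^2].
$$
The last term absorbs the square root in (7), which gives
$$
\mathbb P_n[1_I1_{\mathcal G}\xi]+\tfrac12\nu\bar\alpha\lesssim1/N .
$$

**(b) At least two coordinates are exceptional.** We have $P(V\in I'\mid Z=1)\le2\nu$ and $P(V\in I'\mid Z=2)\le n^{-3}$. By (22), (23) and conditional independence, this event has probability at most $\omega^CN^{-3/2}\le1/N$. By (7) and $\xi\le1$, its contribution is $\lesssim1/N$.

**(c) The only exceptional coordinate is some $j\ne U$, with $X_j\in\mathcal B_j$.** Here $\hat\phi_{1,-j}\le C\omega^{-3}\hat\phi_{2,-j}$, so
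$$
\xi\le\hat w_1\le C\omega^{-3}\hat\phi_{1j}\,\hat\phi_{2,-j}/\hat f .
$$
Sum (20) over the bins of $\mathcal B_j$ and use (22). The contribution is $\lesssim\omega^{-3}\varepsilon^2\lesssim1/N$.

**(d) The only exceptional coordinate is $V$, with $V\in I'$.** On $I'$ the density of $V$ is at most $CN^{-1/2}$. By Bernstein's inequality, w.h.p. every subinterval of $I'$ of length $h$ contains at most $C\sqrt N$ observations. Then (E2) gives, on $I'$,
$$
\hat\pi_1\hat\phi_{1V}(v)\le\mathbb P_n\mathcal K_{\sqrt2h}(V-v)\le CN^{-1/2}.
$$
By (20), $\hat\phi_{2,-V}/\hat f\le CN$ at each observation. In this group we also have $\hat\phi_{1,-V}\le C\alpha\hat\phi_{2,-V}$. Therefore
$$
\xi\le\hat w_1\le\min(1,C\sqrt N\alpha).
$$
Moreover,
$$
P\big[1_I1_{I'}(V)\min(1,C\sqrt N\alpha)\big]\lesssim\sqrt N\mu\nu\bar\alpha+n^{-3}=\nu\bar\alpha/\omega+n^{-3}.
$$
By (7), the contribution is $\lesssim\nu\bar\alpha/\omega+1/N$.

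Adding the four bounds in (21) gives $\nu\bar\alpha\lesssim\nu\bar\alpha/\omega+1/N$. For large $A$, it follows that
$$
\bar\alpha\lesssim\omega^{-2}N^{-1/2}=\mu/\omega .
$$
Now $\hat\pi_1\hat\phi_{1U}\le\alpha(C\hat g_U+n^{-2})$ and $\hat g_U\le2g_U+2(\sqrt{\hat g_U}-\sqrt{g_U})^2$. Hence $\int_I\rho_{1U}\le C(\bar\alpha+\varepsilon^2)=o(\mu)$, that is,
$$
\int_I\delta_{1U}=-\mu+o(\mu).\tag{24}
$$

*Step 4: effect on the proportion.* Take $a$ from Lemma 5 with the present $m$ and $\theta=-\ln2$. Extend $a_2$ affinely in $b$, and replace $b$ by a smooth function of $u$, with bounded derivatives, that equals $0$ for $u\le t$ and $1$ for $u\ge3t$. Proposition 1 applies with $M=C$. Since $\gamma>1/5$,
$$
\int(\hat f-g)\mathcal Aa=O_P(n^{-1/2}+h^2+\varepsilon^{3/2})=o_P(\mu),\qquad\hat\pi_1-\lambda_1=o_P(\mu).\tag{25}
$$

When $U\in I_0\cup I$ and $V\in I_0$, the posterior probabilities $w_k$ are within $O(\nu)$ of those of the auxiliary model with $B=1_I$. Given $Z$, the law of $(Y,1_I)$ is within $O(\nu)$ of the auxiliary law, and the preceding event has probability $1-O(\nu)$.

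Consider the bounded functions $e_{kj}=E[\mathcal Aa\mid Z=k,X_j]-1_{k=1}$. By Lemma 5 and this comparison:

- $e_{kj}=O(\nu)$ on $I_0$ for all $k,j$, and $e_{2U}=O(\nu)$ on $I$;
- $e_{1U}=-c_\star+O(\nu)$ on $I$, where $c_\star=1-\int q_1(y)a_2(y,1)\,dy\ge1/2$;
- $E[\mathcal Aa\mid Z=k]=1_{k=1}+O(\nu)$.

The remaining regions, including $I'$, have probability $O(\nu)$. By (12), the mass of $|\delta_{kj}|$ there is $O(\varepsilon\sqrt\nu)=o(\mu)$. Using (13), $\int\delta_{kj}=0$ and (24), we obtain
$$
\int(\hat f-g)\mathcal Aa=\lambda_1-\pi_1-c_\star\pi_1\int_I\delta_{1U}+o(\mu)=\lambda_1-\pi_1+c_\star\pi_1\mu+o(\mu).
$$
Together with (25), this gives
$$
\hat\pi_1-\pi_1=-c_\star\pi_1\mu+o_P(\mu).
$$
Since $\mu=(\ln n)^{-A}(nh)^{-1/2}$ and $h^2=o(\mu)$, the theorem follows with $A_0=2A+2$. ∎
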